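\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\begin{document}
\title{Outlier disclosure in spectral anonymization via the line of closest fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Outlier disclosure in spectral anonymization}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) masks a data set by permuting its principal component scores. Perkonoja and Virta proved that it cannot hide a strong outlier: if $n$ records have norm at most $M$ and one further record has norm $H$, then every anonymized data set contains a record whose relative squared distance to the outlier is $\mathcal{O}(M/H)$. Their proof uses two auxiliary lemmas to locate the first principal direction. We give a proof that consists of a single chain of inequalities and uses only the fact that the first principal axis is the line of closest fit. It also gives more: the relative squared distance is at most $2nM^2/H^2$, in every dimension and for every $H > 0$. Examples show that the quadratic rate is optimal and that the dependence on $n$ cannot be removed.

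\keywords{Spectral anonymization \and Outliers \and Principal component analysis \and Line of closest fit \and Statistical disclosure control}
\end{abstract}

\section{Introduction}\label{sec:introduction}

This work concerns what \textit{spectral anonymization} (SA) reveals about a record that lies far from all the others. SA, due to Lasko and Vinterbo \cite{lasko}, expresses the data in principal component coordinates, shuffles each coordinate separately and returns to the original basis. Its effect on the estimation of means and covariances was quantified in \cite{pv2024}.

More recently, Perkonoja and Virta \cite{pv2026} showed that no choice of the shuffles protects a sufficiently strong outlier. This led them to propose a robust method based on invariant coordinate selection \cite{tyler}. To state their result, write $\mathcal{S}(X)$ for the collection of data sets that SA can produce from $X = (x_1, \ldots, x_{n+1})' \in \mathbb{R}^{(n+1) \times p}$, and put
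\begin{align*}
    \Delta(X) = \max_{X^* \in \mathcal{S}(X)} \; \min_{i = 1, \ldots, n+1} \| x_{n+1} - x_i^* \|^2 .
\end{align*}
Thus $\Delta(X)$ measures the best protection that SA can give to the last record.

\begin{theorem}[{\cite[Theorem 1]{pv2026}}]\label{theo:original}
    Suppose that $M > 0$ and $\| x_k \| \leq M$ for $k = 1, \ldots, n$. As $M/\| x_{n+1} \| \rightarrow 0$,
    \begin{align*}
        \frac{\Delta(X)}{\| x_{n+1} \|^2} = \mathcal{O}\left( \frac{M}{\| x_{n+1} \|} \right).
    \end{align*}
\end{theorem}

The proof in \cite{pv2026}, which is the only earlier one known to us, has three stages. A first lemma bounds the variance of a univariate sample with one outlier from above and below, using a Hessian computation and Bauer's maximum principle. A second lemma deduces, by a case analysis, that the first principal direction is nearly parallel to $x_{n+1}$. The angle estimate is then turned into a bound for the second eigenvalue, and this into a bound for $\Delta(X)$.

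We show that neither the directions nor the individual eigenvalues need to be estimated. A direct argument gives the following stronger statement.

\begin{theorem}\label{theo:main}
    Suppose that $\| x_k \| \leq M$ for $k = 1, \ldots, n$. Then, for every $x_{n+1} \in \mathbb{R}^p$,
    \begin{align*}
        \Delta(X) \leq 2 n M^2 .
    \end{align*}
\end{theorem}

Theorem~\ref{theo:original} follows on dividing by $\| x_{n+1} \|^2$, since
\begin{align*}
    \frac{2nM^2}{\| x_{n+1} \|^2} \leq \frac{2M}{\| x_{n+1} \|} \qquad \text{whenever } \| x_{n+1} \| \geq nM .
\end{align*}
In practical terms, some released record always lies within distance $\sqrt{2n}\,M$ of the outlier, however far away the outlier is.

The idea is the following. Some released record inherits the first principal component score of the outlier. Its squared distance to the outlier is at most twice the sum of squared distances from the data to the first principal axis. No line fits the data better than this axis, while the line through the origin and $x_{n+1}$ misses only $n$ points, each by at most $M$.

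The choice of the released record, and the expansion of its error in principal component coordinates, are taken from \cite{pv2026}. The closest-fit property goes back to Pearson \cite{pearson}; see \cite{eckart} for its matrix form. Our contributions are: (i) We use this property to replace both lemmas of \cite{pv2026} and the eigenvalue estimate that follows them. (ii) We thereby improve the rate from linear to quadratic and remove the dependence on $p$. (iii) We show that the resulting bound has the correct order.

Section~\ref{sec:methods} defines SA, Section~\ref{sec:results} examines the sharpness of the bound, and Section~\ref{sec:discussion} discusses its scope. The proofs are in Appendix~\ref{sec:proofs}. The proof of Theorem~\ref{theo:main} relies only on the definitions in Section~\ref{sec:methods}.

\section{Methods}\label{sec:methods}

Let $\bar{x}$ be the mean of $x_1, \ldots, x_{n+1}$ and let
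\begin{align*}
    S = \frac{1}{n+1} \sum_{k=1}^{n+1} (x_k - \bar{x})(x_k - \bar{x})'
\end{align*}
be their covariance matrix. Let $v_1, \ldots, v_p$ be an orthonormal basis of eigenvectors of $S$, ordered by non-increasing eigenvalue. If some eigenvalues coincide, any such basis is allowed. The principal component scores are $z_{kj} = v_j'(x_k - \bar{x})$. SA draws permutations $\pi_1, \ldots, \pi_p$ of $\{1, \ldots, n+1\}$ and replaces the original records by the anonymized ones,
\begin{align}\label{eq:sa}
    x_k = \bar{x} + \sum_{j=1}^p z_{kj} v_j, \qquad
    x_i^* = \bar{x} + \sum_{j=1}^p z_{\pi_j(i), j} \, v_j .
\end{align}
The set $\mathcal{S}(X)$ consists of all matrices $X^* = (x_1^*, \ldots, x_{n+1}^*)'$ obtained in this way.

\section{Results}\label{sec:results}

\paragraph{Comparison with the earlier bound} Write $H = \| x_{n+1} \|$. The explicit estimate behind Theorem~\ref{theo:original} in \cite{pv2026} is
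\begin{align*}
    \Delta(X) \leq 2(p-1) M \{ (n-4) M + 4H \} \qquad \text{for } H > (n+2) M .
\end{align*}
Since $(n-4)M + 4H > nM$ in this range, Theorem~\ref{theo:main} gives a smaller bound for all $p \geq 2$. For $p = 1$, SA only reorders the records and $\Delta(X) = 0$. The shorter proof therefore loses nothing in the constants or in the range of validity.

\paragraph{Sharpness} The next result plays no part in the proofs of the two theorems. It shows how little room for improvement remains.

\begin{proposition}\label{prop:sharp}
    Among samples with $\| x_1 \|, \ldots, \| x_n \| \leq M$, the following hold.
    \begin{itemize}
        \item[(i)] Let $m \geq 1$ be an integer, $n \geq 2m$, $p \geq m+1$ and $H \geq 2 \sqrt{m}\, M > 0$. There is a sample with $\| x_{n+1} \| = H$ and $\Delta(X) \geq m M^2$.
        \item[(ii)] Let $p = 2$ and $M = 5$. There are samples, one for each even $n \geq 2$, with $\| x_{n+1} \|^2 = 24(n+1)$ and $\liminf_{n \rightarrow \infty} \Delta(X)/\| x_{n+1} \|^2 \geq 1/2$.
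    \end{itemize}
\end{proposition}

Taking $m = 1$ in (i) shows that $M^2/H^2$ is the exact worst-case rate for all fixed $n, p \geq 2$. Taking $m = n/2$ shows that, for even $n$, no bound valid in all dimensions can improve on $2nM^2$ by more than a factor of four. In (ii), $M/H \rightarrow 0$ but the relative error does not vanish. Hence Theorem~\ref{theo:original} must be read with $n$ fixed, or with a condition linking $H$ to $n$, as it is proved in \cite{pv2026}. By Theorem~\ref{theo:main}, the relative error vanishes whenever $H/(\sqrt{n}\,M) \rightarrow \infty$, and (ii) shows that it need not vanish when this ratio stays bounded.

\section{Discussion}\label{sec:discussion}

This work traced the disclosure of an outlier by SA to the least squares property of principal components. The loss in the earlier rate comes from the detour through an angle: the estimate $\cos \theta \geq 1 - 2M/H$ in \cite{pv2026}, for the angle $\theta$ between the outlier and the first principal axis, still allows the outlier to lie at a distance of order $\sqrt{MH}$ from the span of $v_1$. Comparing sums of squared residuals avoids this loss.

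Our result has the same scope as the original one. It treats a single outlier and the permutation form of SA. It does not cover the sign-change and orthogonal variants of \cite{pv2024}, and it gives no privacy guarantee for the robust method of \cite{pv2026}. We have also not determined the best constant in Theorem~\ref{theo:main}.

\appendix

\section{Proofs of Theorem \ref{theo:main} and Proposition \ref{prop:sharp}}\label{sec:proofs}

\begin{proof}[Theorem \ref{theo:main}]
    For a unit vector $u$, let $Q_u = I_p - uu'$ be the orthogonal projection onto $u^\perp$, and put
    \begin{align*}
        R(u) = \sum_{k=1}^{n+1} \| Q_u (x_k - \bar{x}) \|^2 = (n+1) \{ \mathrm{tr}(S) - u'Su \}.
    \end{align*}
    The leading eigenvector $v_1$ maximizes $u'Su$, so it minimizes $R$.

    Fix $X^* \in \mathcal{S}(X)$. Choose $i$ with $\pi_1(i) = n+1$ and a unit vector $u$ with $x_{n+1} = \| x_{n+1} \| u$. By \eqref{eq:sa},
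    \begin{align*}
        \| x_{n+1} - x_i^* \|^2
        &= \sum_{j=2}^p ( z_{n+1,j} - z_{\pi_j(i),j} )^2
        \leq 2 \sum_{j=2}^p \sum_{k=1}^{n+1} z_{kj}^2 \\
        &= 2 R(v_1) \leq 2 R(u) \leq 2 \sum_{k=1}^{n+1} \| Q_u x_k \|^2 \leq 2 n M^2 .
    \end{align*}
    In the first inequality, the $j$th term is zero if $\pi_j(i) = n+1$, and otherwise we apply $(a-b)^2 \leq 2(a^2 + b^2)$ to two different entries of the $j$th column. The second is the minimality of $R(v_1)$. The third holds because centering the vectors $Q_u x_k$ lowers their sum of squares by $(n+1) \| Q_u \bar{x} \|^2$. The last holds because $Q_u x_{n+1} = 0$ and $\| Q_u x_k \| \leq \| x_k \| \leq M$ for $k \leq n$. \qed
\end{proof}

\begin{proof}[Proposition \ref{prop:sharp}]
    In both examples $S$ is diagonal with non-increasing diagonal entries. We may thus take $v_j = e_j$, the standard basis vectors, and SA then permutes the entries within each column of $X$.

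    For (i), let $x_{2j-1} = M e_{j+1}$ and $x_{2j} = -M e_{j+1}$ for $j = 1, \ldots, m$, let $x_k = 0$ for $2m < k \leq n$, and let $x_{n+1} = H e_1$. Then
    \begin{align*}
        (n+1) S = \mathrm{diag} \Big( \frac{n H^2}{n+1}, \underbrace{2M^2, \ldots, 2M^2}_{m}, 0, \ldots, 0 \Big),
    \end{align*}
    and the first entry is at least $8M^2/3$. For $j = 1, \ldots, m$, exchange the entries $2j-1$ and $n+1$ of column $j+1$. The last record becomes $H e_1 + M(e_2 + \cdots + e_{m+1})$, at squared distance $mM^2$ from $x_{n+1}$. Every other record has first coordinate zero, so its squared distance from $x_{n+1}$ is at least $H^2 \geq mM^2$.

    For (ii), let half of $x_1, \ldots, x_n$ equal $(4, -3)'$ and the other half $(-4, 3)'$, and let $x_{n+1} = (h, h)'$ with $h = \sqrt{12(n+1)} \geq 6$. Then
    \begin{align*}
        (n+1) S = n \begin{pmatrix} 16 & -12 \\ -12 & 9 \end{pmatrix}
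        + \frac{n h^2}{n+1} \begin{pmatrix} 1 & 1 \\ 1 & 1 \end{pmatrix}
        = n \begin{pmatrix} 28 & 0 \\ 0 & 21 \end{pmatrix}.
    \end{align*}
    Exchange the first and last entries of the second column. Every record now has a coordinate of absolute value at most $4$. Hence $\Delta(X)/\| x_{n+1} \|^2 \geq (h-4)^2/(2h^2)$, which tends to $1/2$. \qed
\end{proof}

\end{document}
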